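# Fleet Size and Operational Cost in Single-Depot Vehicle Scheduling: The Exact Worst-Case Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** When empty travel and idle time are charged at the same rate, some single-depot vehicle schedule minimizes both fleet size and operational cost. This paper extends that result to any two positive rates. For every minimum fleet size $m$ and every number $s$ of spare vehicles, we determine the exact worst-case ratio between the least operational cost with $m+s$ vehicles and the least operational cost with an unlimited fleet. For fixed rates, the ratio approaches one exponentially fast in $s/m$. If travel times form a metric and no trip is faster than empty travel, half as many spare vehicles give the same guarantee. This second bound is also exact when idle time is the cheaper activity and intermediate returns to the depot are optional. For integer data, we also give an asymptotically exact bound on the fleet that results from minimizing operational cost alone.

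---

In the single-depot vehicle-scheduling problem (SDVSP), identical vehicles based at one depot must serve a set of timetabled trips. Each vehicle performs one or more *blocks*, which are sequences of trips between two visits to the depot. Capital cost depends on the number of vehicles. Operational cost is charged at a rate $\alpha>0$ for empty travel (*deadheading*) and at a rate $\beta>0$ for idle time away from the depot. We ask how far these two costs can conflict.

Surveys of the SDVSP are given by Daduna and Paixão (1995) and Desrosiers et al. (1995). Gertsbach and Gurevich (1977) characterize the minimum fleet without deadheading, and Stern and Ceder (1983) bound it from below when deadheading is allowed. The closest work is that of Freling, Wagelmans, and Paixão (2001). Their Proposition 2 shows that the two costs do not conflict if $\alpha=\beta$. It justifies a *two-phase approach*, which builds blocks of least operational cost and then assigns them to as few vehicles as possible. They report that Scott (1986) claimed the same for all rates, and that this claim is false. Their proposition implies that a minimum fleet can be operated within a factor $\max\{\alpha/\beta,\beta/\alpha\}$ of the least operational cost. We know of no earlier bound that accounts for spare vehicles.

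Let $m$ be the minimum fleet size, and let $f(k)$ be the least operational cost with at most $k$ vehicles. For $\alpha\ne\beta$ and $\sigma\ge0$, define

$$\rho=\frac{\min\{\alpha,\beta\}}{\max\{\alpha,\beta\}},\qquad q=1-\rho,\qquad S_p=\sum_{u=1}^p q^{-u},\qquad R(\sigma)=\max_{p=1,2,\dots}\frac{S_p-\sigma}{S_p-p}.$$

The maximum is attained at some $p>\sigma$. We have $R(0)=1/\rho$, and $R(\sigma)-1=\Theta(q^\sigma)$ for fixed rates. Our results are as follows.

1. Every instance satisfies $f(m+s)\le R\big(s/(2m)\big)f(\infty)$. This factor is best possible for every $m$, $s$, and $\alpha\ne\beta$.
2. Every metric instance (Definition 1) satisfies $f(m+s)\le R(s/m)f(\infty)$. For $\beta<\alpha$, this factor is best possible for every $m$ and $s$ if returns to the depot are optional. It is asymptotically best possible, as $m\to\infty$ with $s/m$ convergent, if they are compulsory.
3. For integer data with horizon $H$, the two-phase approach uses at most $m+m(1+2\ln H)/\ln(1/q)$ vehicles. The coefficient 2 is best possible.

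As $\beta\to\alpha$, each bound reduces to the result of Freling et al.

In §1, we formulate the problem and compare schedules by means of alternating paths. In §2, we prove the general bounds by relating these paths to the covering argument behind the Hardy–Littlewood maximal inequality. Metric instances are treated in §3, and the worst-case instances are constructed in §4.

## 1. Mathematical Formulations

Trip $i$ starts at location $b_i$ at time $bt_i$ and ends at location $e_i$ at time $et_i>bt_i$. The depot is $d$, and $\tau(o,o')\ge0$ is the travel time from $o$ to $o'$. We assume throughout that $\tau(e_i,b_j)\le\tau(e_i,d)+\tau(d,b_j)$. The times at which a vehicle would leave the depot for trip $j$ and return from trip $i$ are

$$\ell_j=bt_j-\tau(d,b_j),\qquad r_i=et_i+\tau(e_i,d).$$

**DEFINITION 1.** An instance is *metric* if $\tau$ is a metric and $et_i-bt_i\ge\tau(b_i,e_i)$ for every trip $i$.

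### 1.1. Schedules and Costs

There are three kinds of arcs, and each arc $a$ occupies a time interval $T_a$.

- The *pull-out* to trip $j$ occupies $[\ell_j,bt_j)$.
- The *pull-in* from trip $i$ occupies $[et_i,r_i)$.
- A *link* $(i,j)$ exists if $et_i+\tau(e_i,b_j)\le bt_j$, and occupies $[et_i,bt_j)$.

A link is *short* if $\ell_j<r_i$, so that there is no time to visit the depot. Under *compulsory return*, only short links are permitted, as in the first phase of the two-phase approach. Under *optional return*, all links are permitted. Statements hold under both rules unless one is specified.

The cost $c_a$ of an arc is $\alpha$ times its travel time plus $\beta$ times the rest of its duration. We scale costs so that $\max\{\alpha,\beta\}=1$. Then

$$\rho|T_a|\le c_a\le|T_a|. \tag{1}$$

A *schedule* $X$ is a set of permitted arcs in which one arc enters and one arc leaves each trip. Its cost is $c(X)$. It decomposes into blocks, and a block with first trip $j$ and last trip $i$ occupies $[\ell_j,r_i)$. The *profile* $n_X(t)$ is the number of blocks occupying time $t$. Equivalently, it is the number of trips and arcs of $X$ occupying $t$.

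The blocks can be assigned to $\max_t n_X(t)$ vehicles and no fewer (Gupta et al. 1979). Hence

$$f(k)=\min\{c(X): n_X(t)\le k\text{ for all }t\},$$

and $m$ is the least feasible $k$. Replacing a link that is not short by a pull-in and a pull-out does not increase the profile, so $m$ is the same under both rules.

### 1.2. Alternating Paths

We follow Freling et al. (2001) in decomposing the difference between two schedules and telescoping times along the components. Give each trip $i$ a *start node* at time $bt_i$ and an *end node* at time $et_i$. Give each pull-out and pull-in its own *depot node*, at time $\ell_j$ or $r_i$.

For schedules $X$ and $Q$, direct the arcs of $X\setminus Q$ forward in time and the arcs of $Q\setminus X$ backward. They form node-disjoint directed cycles and directed paths between depot nodes. To *exchange* a component in $Q$ is to replace its $Q$-arcs by its $X$-arcs. Exchanging any set of components gives a schedule.

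An arc traversed from time $t'$ to time $t''$ contributes $\mathbf 1_{[t',\infty)}-\mathbf 1_{[t'',\infty)}$ to the change in the profile. Thus a cycle leaves the profile unchanged, and a path from time $t_0$ to time $t_1$ changes it by

$$\mathbf 1_{[t_0,\infty)}-\mathbf 1_{[t_1,\infty)}. \tag{2}$$

**PROPOSITION 2.** *Let $Q$ minimize the total arc duration, and let $X$ be any schedule. Then $t_0\le t_1$ on every path, and $n_Q(t)\le n_X(t)$ for all $t$. In particular, $n_Q\le m$.*

PROOF. Exchanging a path changes the total duration by $t_1-t_0$, so this number is nonnegative. Therefore $n_X-n_Q$ is a sum of nonnegative functions of the form (2). □

This is a pointwise form of the result for $\alpha=\beta$. It parallels the earliest arrival property of dynamic flows (Jarvis and Ratliff 1982).

From now on, $\alpha\ne\beta$. Fix $Q$ as in Proposition 2 and a schedule $P$ with $c(P)=f(\infty)$, and consider the components for $X=P$. For a path $C$ from time $t_0$ to time $t_1$, define

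$$I=[t_0,t_1),\quad L=t_1-t_0,\quad y=\sum_{a\in Q\cap C}\mathbf 1_{T_a},\quad Y=\int y,\quad w=c(Q\cap C)-c(P\cap C).$$

We add the subscript $C$ where needed. Exchanging $C$ saves $w$ and requires one more vehicle during $I$. Since the paths are disjoint,

$$\sum_C y_C(t)\le n_Q(t)\le m. \tag{3}$$

The $P$-arcs of $C$ have total duration $L+Y$. By (1) and the optimality of $P$,

$$c(P\cap C)\ge\rho(L+Y),\qquad 0\le w\le qY-\rho L. \tag{4}$$

**LEMMA 3.** *For every path, every $\delta\ge0$, and every $t\le t_1$,*

$$\int_{t_0-\delta}^{t_1+\delta}y\ \ge\ \min\{Y,\delta\},\qquad \int_t^{t_1+\delta}y\ \ge\ \min\Big\{\int_t^\infty y,\ \delta\Big\}.$$

PROOF. Only $Q$-arcs move backward in time. If the path visits a time after $t_1+\delta$, it must return to $t_1$, so $y\ge1$ on $[t_1,t_1+\delta)$. Otherwise $y$ vanishes after $t_1+\delta$. Likewise, either $y\ge1$ on $[t_0-\delta,t_0)$ or $y$ vanishes before $t_0-\delta$. Both inequalities follow. □

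### 1.3. Pricing the Fleet Constraint

The fleet limit can be replaced by tolls for being out of the depot. We write $\|\mu\|$ for the total mass of a measure $\mu$.

**LEMMA 4.** *For every integer $k\ge m$, there is a nonnegative measure $\mu$ of finite support on the time axis such that every schedule $X$ satisfies*

$$f(k)\le c(X)+\int n_X\,d\mu-k\|\mu\|.$$

PROOF. The value $n_X(t)$ is the number of pull-outs with $\ell_j\le t$ minus the number of pull-ins with $r_i\le t$. It is linear in $X$, and it suffices to impose $n_X(t)\le k$ at the times $\ell_j$ and $r_i$.

The linear relaxation is a minimum-cost flow problem on a network of the type used by Bokinge and Hasselström (1980). Each end node supplies one unit and each start node demands one. Depot nodes with equal times are merged, and consecutive depot nodes are joined by arcs of cost zero. The first depot node supplies $k$ units and the last demands $k$. The depot arc leaving time $t$ then carries the slack $k-n_X(t)$.

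By flow integrality, the relaxation has value $f(k)$. Let the masses of $\mu$ be optimal multipliers of the constraints $n_X(t)\le k$. The inequality follows from linear programming duality. □

## 2. Bounds for General Travel Times

A path causes a loss only if it has both a saving and a toll. A large saving requires many $Q$-arcs, measured by duration, and Lemma 3 places them near the tolls. Inequality (3) limits how many can lie there. We now make this precise.

### 2.1. Two Auxiliary Results

The first result is a form of the rising sun lemma, which Riesz (1932) used to prove the Hardy–Littlewood maximal inequality.

**LEMMA 5.** *Let $\mu$ be a nonnegative measure of finite support, and let $x>0$. There are sets $B_x^+$ and $B_x^-$, each of length $x\|\mu\|$, such that whenever $t'<t''$ and $x\mu[t',t'']\ge t''-t'$,*

$$t''\in B_x^+\qquad\text{and}\qquad(t',t'')\subseteq B_x^+\cup B_x^-.$$

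PROOF. Let a machine receive a job of length $x\mu(\{t\})$ at each time $t$ in the support, and let it work whenever work is available. Let $B_x^+$ be the union of its closed busy periods. If $t\notin B_x^+$, the machine is idle in a neighborhood of $t$, so $x\mu[t',t]<t-t'$ for all $t'<t$. This proves the first assertion.

Define $B_x^-$ in the same way with time reversed. If some $t\in(t',t'')$ lay in neither set, adding the strict inequalities for $[t',t]$ and $[t,t'']$ would give $x\mu[t',t'']<t''-t'$. □

The second result produces the function $R$. For $L,z\ge0$ and $x>0$, put

$$\psi_x(L,z)=\min\Big\{\frac{z+\rho L}{q},\ (xz-L)^+\Big\}.$$

**LEMMA 6.** *Suppose that finitely many nonnegative pairs $(L_j,z_j)$ satisfy $\sum_j\psi_x(L_j,z_j)\le\Lambda x$ for all $x>0$. Then, for all $\sigma\ge0$,*

$$\sum_j z_j-\sigma\Lambda\ \le\ \big(R(\sigma)-1\big)\sum_j\frac{\rho(L_j+z_j)}{q}.$$

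PROOF. Put $\lambda=R(\sigma)-1=\max_{p\ge1}(p-\sigma)/(S_p-p)>0$. Let $g(b)=(1+b)/q$, with iterates $g^u$, and define

$$\Phi(b)=\max_{p\ge0}\sum_{u=1}^p\big(1-\lambda\rho\,g^u(b)\big),\qquad b\ge0.$$

Since $g^u(0)=S_u$ and $\rho S_u=q^{-u}-1$, we have

$$\Phi(0)=\max_{p\ge0}\big(p-\lambda(S_p-p)\big)\le\sigma.$$

The definition also gives

$$1-\lambda\rho\,g(b)\le\Phi(b)-\Phi(g(b)). \tag{5}$$

Because $g^u(b)\ge S_u\to\infty$, only finitely many $p$ matter. Thus $\Phi$ is a maximum of finitely many nonincreasing affine functions, and it vanishes for large $b$. It can therefore be written as a finite sum $\Phi(b)=\sum_i\gamma_i(x_i-b)^+$ with $\gamma_i,x_i>0$.

For $z>0$ and $b=L/z$, we have $z(g(b)-b)=(z+\rho L)/q$, and hence

$$z\big[(x-b)^+-(x-g(b))^+\big]=\psi_x(L,z).$$

Multiplying (5) by $z$ yields

$$z-\lambda\rho\,\frac{L+z}{q}\le\sum_i\gamma_i\,\psi_{x_i}(L,z).$$

This also holds for $z=0$. Summed over the pairs, the right side is at most $\Lambda\sum_i\gamma_ix_i=\Lambda\Phi(0)\le\Lambda\sigma$. □

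### 2.2. The Cost of a Limited Fleet

**PROPOSITION 7.** *For every instance and every integer $s\ge0$,*

$$f(m+s)\le R\Big(\frac{s}{2m}\Big)f(\infty).$$

PROOF. Take $\mu$ from Lemma 4 with $k=m+s$. For each path, put $z=\min\{w,\mu(I)\}\ge0$. There are three steps.

1. In $Q$, exchange all cycles and all paths with $w>\mu(I)$. The resulting schedule $X$ satisfies
$$c(X)+\int n_X\,d\mu=c(P)+\int n_Q\,d\mu+\sum_Cz_C.$$
Since $n_Q\le m$, Lemma 4 gives
$$f(m+s)-f(\infty)\le\sum_Cz_C-s\|\mu\|. \tag{6}$$

2. Fix $x>0$ and let $B=B_x^+\cup B_x^-$. We claim that every path has $\int_By\ge\psi_x(L,z)$. We may assume that $\delta=xz-L>0$. The intervals $[t_0-\delta,t_1]$ and $[t_0,t_1+\delta]$ each have length $xz$ and $\mu$-measure at least $z$. By Lemma 5, their interiors lie in $B$. Lemma 3 gives $\int_By\ge\min\{Y,\delta\}$, and (4) gives $Y\ge(z+\rho L)/q$. This proves the claim. By (3),
$$\sum_C\psi_x(L_C,z_C)\le m|B|\le2m\|\mu\|x.$$

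3. By (4), every path has $c(P\cap C)\ge\rho(L+Y)\ge\rho(L+z)/q$. Apply Lemma 6 with $\Lambda=2m\|\mu\|$ and $\sigma=s/(2m)$. It bounds the right side of (6) by $(R(\sigma)-1)c(P)$. □

The proof uses no property of the costs other than (1). It therefore also covers rates that vary with time and place, with $\rho$ the ratio of the lowest rate to the highest.

### 2.3. The Fleet of the Two-Phase Approach

We next bound the fleet of a schedule chosen for its operational cost alone. The *horizon* is $H=\max_i r_i-\min_j\ell_j$.

**PROPOSITION 8.** *If all times are integers, every schedule of least operational cost can be performed by at most*

$$m+m\,\frac{1+2\ln H}{\ln(1/q)}$$

*vehicles.*

PROOF. Let $P$ be such a schedule. Shift time by an integer so that $n_P$ attains its maximum $k$ on $[0,1)$. All arcs then lie within $[1-H,H]$. By (2), at least $k-m$ paths have $I\supseteq[0,1)$.

Put $\kappa(t)=\max\{1,t,1-t\}$. For such a path and any $x\ge L$, the set $\{\kappa\le x\}=[1-x,x]$ contains $[t_0-\delta,t_1+\delta]$ with $\delta=x-L$. By Lemma 3 and (4),

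$$\int\frac y\kappa=\int_0^\infty\frac1{x^2}\Big(\int_{\{\kappa\le x\}}y\Big)dx\ \ge\ \int_L^\infty\frac{\min\{Y,x-L\}}{x^2}\,dx=\ln\frac{L+Y}{L}\ \ge\ \ln\frac1q.$$

Summing over these paths and using (3), we obtain

$$(k-m)\ln(1/q)\le m\int_{1-H}^H\frac{dt}{\kappa(t)}=m(1+2\ln H).\qquad\square$$

## 3. A Stronger Bound for Metric Instances

The factor 2 in Proposition 7 arises because both $B_x^+$ and $B_x^-$ are used. In a metric instance, a change of clock allows us to exchange initial segments of paths, and then $B_x^+$ suffices.

**PROPOSITION 9.** *For every metric instance and every integer $s\ge0$,*

$$f(m+s)\le R\Big(\frac sm\Big)f(\infty).$$

PROOF. There are five steps.

1. *A new clock.* Let $h(o)=\tau(o,d)$. Reversing time and the direction of every trip preserves $f$, so we may assume that $\sum_ih(b_i)\le\sum_ih(e_i)$. Add $h(o)$ to the time of every node at location $o$. Depot nodes keep their times, and the end node of trip $i$ gets time $r_i$. We keep the same permitted arcs and the same profiles.

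   For an arc $a$ from $o$ to $o'$, put $c'_a=c_a+\alpha(h(o')-h(o))$. This amounts to keeping its idle time and replacing its travel time by $\tau(o,o')+h(o')-h(o)\ge0$. Hence (1) holds for $c'$ and the new durations, and pull-ins have new cost zero. For every schedule,
$$c'(X)-c(X)=\alpha\sum_i\big(h(b_i)-h(e_i)\big)\le0.$$
Thus cost differences between schedules are unchanged, and $c'(P)\le c(P)$.

   By Definition 1, trips also have nonnegative new durations. The new arc intervals of a block are therefore disjoint and lie within the interval of that block. For the rest of the proof, $y$ and $Y$ refer to the new clock. Inequality (3) and Lemma 3 remain valid, and $t_0$ and $t_1$ are unchanged.

2. *Partial exchanges.* The *cut points* of a path are its two depot nodes and the end nodes of trips on it. Let $v$ be a cut point, with new time $t_v$. To exchange the path *up to $v$*, replace the $Q$-arcs before $v$ by the $P$-arcs before $v$. If $v$ is the end node of trip $i$, also add the pull-in from $i$. This gives a schedule, and it can be done independently on each path.

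   As in (2), the profile changes by $\mathbf 1_{[t_0,\infty)}-\mathbf 1_{[t_v,\infty)}$. This is at most $\mathbf 1_{[t_0,t_v)}$, where the interval is empty if $t_v\le t_0$. Compared with a full exchange, the cost is larger by
$$w(v)=c'(Q\text{-arcs after }v)-c'(P\text{-arcs after }v).$$
The optimality of $P$ gives $w(v)\ge0$.

   Take $\mu$ from Lemma 4 with $k=m+s$, and now define
$$z=\min_v\big\{w(v)+\mu[t_0,t_v)\big\}.$$
Then $0\le z\le\mu(I)$. Exchanging all cycles, and each path up to a minimizing cut point, proves (6) with these values of $z$. Below we consider only paths with $z>0$, and hence with $L>0$.

3. *Location of the $Q$-arcs.* For $t\in[t_0,t_1]$, let $Z(t)=(z-\mu[t_0,t))^+$. We claim that
$$\int_t^\infty y\ \ge\ \frac{Z(t)+\rho(t_1-t)}q\qquad(t_0\le t<t_1). \tag{7}$$
Let $v$ be the last cut point along the path with $t_v\le t$. Every $Q$-arc after $v$ leads backward into a subsequent cut point, whose time exceeds $t$. The total new duration $Y_v$ of these arcs is therefore at most $\int_t^\infty y$. The $P$-arcs after $v$ have total new duration $Y_v+t_1-t_v$. Hence
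$$Z(t)\le w(v)\le Y_v-\rho(Y_v+t_1-t_v)\le qY_v-\rho(t_1-t),$$
which proves (7).

4. *Splitting the interval.* The function $Z$ is a nonincreasing, left-continuous step function with $Z(t_0)=z$ and $Z(t_1)=0$. Its least concave majorant is nonincreasing and piecewise linear, and equals $Z$ at the endpoints of every piece. Let piece $j$ have length $L_j$ and drop $z_j\ge0$. Then $\sum_jL_j=L$, $\sum_jz_j=z$, and $z_j/L_j$ is nondecreasing in $j$. We claim that
$$\int_{B_x^+}y\ \ge\ \sum_j\psi_x(L_j,z_j)\qquad(x>0). \tag{8}$$

   Only pieces with $xz_j>L_j$ contribute to the sum. If there are any, they form an interval $[t,t_1]$, and $\delta=xZ(t)-(t_1-t)$ is positive. For $t'\in(t,t_1]$, comparison with the majorant gives
$$x\mu[t,t']\ge x\big(Z(t)-Z(t')\big)\ge t'-t.$$
For $t'\in[t_1,t_1+\delta]$, we have $x\mu[t,t']\ge xZ(t)\ge t'-t$. Thus $(t,t_1+\delta]\subseteq B_x^+$ by Lemma 5. Lemma 3 and (7) now give
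$$\int_{B_x^+}y\ \ge\ \min\Big\{\frac{Z(t)+\rho(t_1-t)}q,\ \delta\Big\}.$$
The two entries are the sums of $(z_j+\rho L_j)/q$ and of $xz_j-L_j$ over the contributing pieces. A minimum of sums is at least the sum of the minima, so (8) follows.

5. *Summation.* By (3) and (8), the pieces of all paths satisfy the hypothesis of Lemma 6 with $\Lambda=m\|\mu\|$. By (7) at $t=t_0$, each path satisfies
$$c'(P\cap C)\ge\rho(L+Y)\ge\frac{\rho(L+z)}q=\sum_j\frac{\rho(L_j+z_j)}q.$$
Lemma 6 with $\sigma=s/m$ therefore bounds the right side of (6) by $(R(\sigma)-1)c'(P)\le(R(\sigma)-1)c(P)$. □

## 4. Worst-Case Instances

Both constructions begin with a timetable for one vehicle. Taking $m$ *copies* means replacing each trip by $m$ trips with the same times and locations. The minimum fleet is then $m$.

### 4.1. General Travel Times

**PROPOSITION 10.** *Fix $\alpha\ne\beta$, $m\ge1$, and either return rule.*

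*(a) For every integer $s\ge0$, the supremum of $f(m+s)/f(\infty)$ over instances with minimum fleet $m$ and $f(\infty)>0$ equals $R(s/(2m))$.*

*(b) There are integer instances with minimum fleet $m$ and $H\to\infty$ in which every schedule of least operational cost needs $(2-o(1))\,m\ln H/\ln(1/q)$ vehicles.*

PROOF. Take $4p+1$ consecutive trips of duration $\varepsilon$, with all locations distinct. The $4p$ gaps between them have lengths

$$G_p,\dots,G_1,\ \underbrace{0,\dots,0}_{2p},\ G_1,\dots,G_p.$$

Let $D$ be the time from the first start to the last end, and put $\Omega=\lceil2mD/\rho\rceil$.

The *regular links* are $(i,i+1)$ for $1\le i\le4p$. The *bypasses* are $(i,i+2p+1)$ for $1\le i\le2p$. If $\alpha>\beta$, let the travel time of a regular link equal its duration, and let that of a bypass be zero. If $\alpha<\beta$, do the opposite. In both cases, regular links cost 1 per time unit and bypasses cost $\rho$ per time unit.

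For $j\le2p+1\le i$, set $\tau(d,b_j)=\tau(e_i,d)=\tau(e_i,b_j)=0$. All other travel times between distinct locations are $\Omega$. No further links arise, and every link $(i,j)$ is short because $\tau(e_i,d)+\tau(d,b_j)\ge\Omega>D$. The directed triangle inequality holds, since the only two-step routes with both steps shorter than $\Omega$ are $e_i\to d\to b_j$ with $j\le2p+1\le i$.

Take $m$ copies. The schedule with $m$ blocks of regular links costs $2m\sum_uG_u$. A depot arc of duration $\Omega$ costs more than this, so such arcs can be ignored.

Up to relabeling copies, a schedule is then determined by the numbers $\nu_i\in\{0,\dots,m\}$ of bypasses of each type $i$, and all choices are feasible. A bypass of type $i$ replaces the regular links $(i,i+1)$ and $(i+2p,i+2p+1)$. It comes with a free pull-out to trip $i+1$ and a free pull-in from trip $i+2p$. It raises the profile by one on $[bt_{i+1},et_{i+2p})$, which contains the middle trip. The schedule therefore needs exactly $m+\sum_i\nu_i$ vehicles.

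For each $u\in\{1,\dots,p\}$, there are two types of bypass, each of which saves

$$G_u-\rho(G_1+\dots+G_u+2p\varepsilon). \tag{9}$$

For (a), let $p$ attain the maximum in $R(s/(2m))$, so that $s<2mp$. Take $G_u=q^{-u}$. Every saving (9) equals $1-2p\rho\varepsilon$. As $\varepsilon\to0$,

$$\frac{f(m+s)}{f(\infty)}\longrightarrow\frac{2mS_p-s}{2mS_p-2mp}=R\Big(\frac s{2m}\Big).$$

Proposition 7 gives the matching upper bound.

For (b), take $\varepsilon=1$ and $G_u=\lceil4pq^{-u}\rceil$. Every saving is at least $4p-3p\rho>0$. A schedule of least cost therefore uses all bypasses and needs $m(1+2p)$ vehicles. Since $D\le H\le D+2\Omega$, we have $\ln H=(1+o(1))\,p\ln(1/q)$ as $p\to\infty$. □

These instances have asymmetric travel times and trips that are faster than deadheading. By Proposition 9, metric instances cannot approach the ratio in (a) when $s>0$.

### 4.2. Metric Instances

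**PROPOSITION 11.** *Let $\beta<\alpha$, and consider the supremum of $f(m+s)/f(\infty)$ over metric instances with minimum fleet $m$ and $f(\infty)>0$.*

*(a) Under optional return, it equals $R(s/m)$ for all integers $m\ge1$ and $s\ge0$.*

*(b) Under compulsory return, it tends to $R(\sigma)$ as $m\to\infty$ and $s/m\to\sigma<\infty$.*

PROOF. Proposition 9 gives the upper bounds, since $R$ is continuous. For the lower bounds, recall that $\alpha=1$ and $\beta=\rho$ after scaling.

(a) Fix $p\ge1$ and a large integer $M$. The network is a star with center $d$ and leaves $o_1,\dots,o_p$ at distances $h_1,\dots,h_p$. Each trip lasts $1/M$ and ends where it starts. An *excursion* to $o_u$ consists of driving there from the depot, serving one trip, and driving back.

Let the timetable $W_0$ consist of one trip at the depot. Let $W_u$ consist of $M+1$ excursions to $o_u$ alternating with $M$ repetitions of $W_{u-1}$, without pauses. Define the distances and the durations $D_u$ of these timetables by

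$$D_0=\frac1M,\qquad 2h_u=\frac{M^{u-1}+\rho D_{u-1}}q,\qquad D_u=(M+1)\Big(2h_u+\frac1M\Big)+MD_{u-1}.$$

By induction, $2h_u/M^{u-1}\to q^{-u}$ and $D_u/M^u\to S_u$ as $M\to\infty$.

Take $m$ copies of $W_p$. The schedule without links costs

$$c_0=m\sum_{u=1}^pM^{p-u}(M+1)\,2h_u=mM^p\big(S_p+o(1)\big).$$

Any other schedule costs $c_0$ minus the savings of its links, where each link replaces one pull-in and one pull-out. There are three cases.

1. A link at the depot, or between different locations, saves nothing.
2. A link at $o_u$ between different repetitions of $W_u$ spans an excursion to $o_{u+1}$. It saves at most $2h_u-2\rho h_{u+1}$, which is negative for large $M$.
3. A link at $o_u$ within one repetition of $W_u$ spans at least one repetition of $W_{u-1}$. It saves at most $2h_u-\rho(2h_u+D_{u-1})=M^{u-1}$, with equality for consecutive excursions.

Thus no link saves more than the number of repetitions of $W_0$ that it spans. There are $M^p$ such repetitions, and $m$ vehicles are in service during each. With $m+s$ vehicles, each is spanned by at most $s$ links. Hence

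$$f(m+s)\ge c_0-sM^p.$$

Linking all consecutive excursions within every repetition of every $W_u$ gives

$$f(\infty)\le c_0-mpM^p.$$

Letting $M\to\infty$ shows that the supremum is at least $(S_p-s/m)/(S_p-p)$. Maximizing over $p$ proves (a).

(b) Let $p$ attain the maximum in $R(\sigma)$, and let $m>p$. Take $m-p$ copies of $W_p$, running during $[0,D_p]$. At each leaf $o_u$, add a *shuttle*: a sequence of trips from $o_u$ to $o_u$ that fills $[0,D_p]$ without gaps, each shorter than $2h_u/m$. The minimum fleet is $m$.

In the linked schedule of (a), groups of $m-p$ vehicles wait at $o_u$. Let each group form a queue. Whenever a shuttle trip ends during the wait, its vehicle joins the queue, and the vehicle at the head takes the next shuttle trip. Every wait now lasts less than $2h_u$, so all links are short. Total idle time is unchanged. The upper bound on $f(\infty)$ for $m-p$ copies therefore grows by only $\sum_u2h_u=o(M^p)$.

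Conversely, take any schedule with at most $m+s$ vehicles, and regard it as a schedule under optional return. Suppose that consecutive shuttle trips $i$ and $j$ are not linked. Link them, and replace the old arc entering $j$ and the old arc leaving $i$ by the direct arc between their other endpoints. Omit that arc if both endpoints are at the depot. By the triangle inequality and $\beta<\alpha$, this is feasible and increases neither the cost nor the profile.

After finitely many such changes, each shuttle is a block of its own. Deleting these $p$ blocks leaves a schedule for the $m-p$ copies with at most $m-p+s$ vehicles, to which the cost bound in (a) applies. The supremum is thus at least

$$\frac{S_p-s/(m-p)}{S_p-p},$$

which tends to $R(\sigma)$. □

## 5. Conclusions

For unequal positive rates, the worst-case conflict between fleet size and operational cost is described by the single function $R$. It is evaluated at $s/(2m)$ in general and at $s/m$ for metric instances. Table 1 gives some values. The first row corresponds to the rates $\alpha=10$ and $\beta=2$ used in experiments by Freling et al. (2001).

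**Table 1. Values of $R(\sigma)$**

| $\rho$ | $\sigma=0$ | $\sigma=0.5$ | $\sigma=1$ | $\sigma=2$ |
|---|---|---|---|---|
| 0.2 | 5.000 | 3.000 | 2.231 | 1.624 |
| 0.5 | 2.000 | 1.500 | 1.250 | 1.091 |
| 0.8 | 1.250 | 1.125 | 1.036 | 1.007 |

The two objectives respond differently to a small difference in rates. A minimum fleet can still be operated at nearly the least cost. The two-phase approach, however, can exceed the minimum fleet by a factor that grows logarithmically with the horizon.

The general cost bound is exact for all parameters. For metric instances, we have not determined the exact ratio when $\beta>\alpha$, or for a fixed $m$ under compulsory return.

## References

Bokinge, U., D. Hasselström. 1980. Improved vehicle scheduling in public transport through systematic changes in the time-table. *Euro. J. Oper. Res.* **5** 388–395.

Daduna, J. R., J. M. Pinto Paixão. 1995. Vehicle scheduling for public mass transit—An overview. *Computer-Aided Transit Scheduling: Proceedings of the Sixth International Workshop*. Springer, Berlin, 76–90.

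Desrosiers, J., Y. Dumas, M. M. Solomon, F. Soumis. 1995. Time constrained routing and scheduling. *Network Routing*, Vol. 8, *Handbooks in Operations Research and Management Science*. North-Holland, Amsterdam, 35–139.

Freling, R., A. P. M. Wagelmans, J. M. Pinto Paixão. 2001. Models and algorithms for single-depot vehicle scheduling. *Transportation Sci.* **35** 165–180.

Gertsbach, I., Y. Gurevich. 1977. Constructing an optimal fleet for a transportation schedule. *Transportation Sci.* **11** 20–36.

Gupta, U. I., D. T. Lee, J. Y. T. Leung. 1979. An optimal solution for the channel-assignment problem. *IEEE Trans. Computers* **C-28** 807–810.

Jarvis, J. J., H. D. Ratliff. 1982. Some equivalent objectives for dynamic network flow problems. *Management Sci.* **28** 106–109.

Riesz, F. 1932. Sur un théorème de maximum de MM. Hardy et Littlewood. *J. London Math. Soc.* **7** 10–13.

Scott, D. 1986. Minimal fleet size in transhipment-type vehicle scheduling problems. Technical Report 487, Université de Montréal. Cited as reported by Freling et al. (2001).

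Stern, H. I., A. Ceder. 1983. An improved lower bound to the minimum fleet size problem. *Transportation Sci.* **17** 471–477.
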